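# Quenched complexity of periodic and chaotic attractors for asymmetric Generalized Lotka-Volterra equations at large variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Generalized Lotka-Volterra equations for $S$ species with Gaussian interactions of mean $\mu/S$, variance $\sigma^2/S$ and reciprocity $\gamma$. Fix a smooth flow without stationary points on a closed manifold, and a $C^1$ accuracy. We prove that if $0<\gamma<1$, and $\sigma$ and then $\mu$ are large enough constants, then with probability tending to one as $S\to\infty$ exponentially many attractors reproduce this flow to that accuracy, up to a time change. In particular, every hyperbolic limit cycle or hyperbolic strange attractor occurs exponentially many times, up to orbit equivalence. Each attractor involves a positive fraction of the species, with amplitudes and time scales that do not degenerate as $S$ grows. At diversities $\phi$ equal to a small enough fraction of May's bound, the quenched complexity of the communities carrying these attractors is $\frac{\gamma}{1+\gamma}\phi\log(1/\phi)$ up to any prescribed relative error, whatever the flow. For $-1<\gamma\le0$ the same flows occur in subcommunities, but at these diversities all of them can be invaded.

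**Contents.** 1 Introduction · 2 The model and its attractors · 3 Getting a prescribed flow: viable communities · 4 Counting the viable communities · 5 The case $\gamma>0$: the resulting complexity · 6 Additional results for $\gamma\le0$ · 7 Conclusions · Appendices A–D

## 1 Introduction

When many species interact symmetrically, their abundances descend a landscape, and the attractors consist of equilibria. Asymmetry removes the landscape, so that cycles, tori and strange attractors become possible. The quantitative theory of large random asymmetric systems has nevertheless been built around equilibria, because these can be counted with the Kac-Rice formula.

Average numbers of equilibria are known for several models [5, 6], and typical numbers have been obtained with replicas [1–4]. For the Generalized Lotka-Volterra equations, Ros, Roy, Biroli and Bunin [1] computed the quenched complexity of uninvadable equilibria in the multiple equilibria phase of [8]. Their annealed calculation also predicts that, for sufficiently reciprocal interactions, part of the complexity curve lies below May's stability bound [7]. They asked whether this part survives in typical samples and what it means for the dynamics. Louis-Sarrola and Ros [3] call the corresponding region the robust phase, and interpret it in terms of stable fixed points.

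Much less is known about other attractors. Persistent fluctuations are seen in dynamical mean-field theory [10], and limit cycles and strange attractors are seen in simulations [11]. Rigorous work on the dynamics has concentrated on convergence to a unique equilibrium, as in [9]. It is also known that population models can be *designed* to have complicated dynamics [12–14]. Such constructions say nothing about a typical Gaussian matrix, whose entries are all small and unstructured. We know of no earlier proof that this model has even one non-stationary attractor with high probability as $S\to\infty$.

Here we show that at large variability a typical ecosystem has attractors of any prescribed hyperbolic type, and we count them to leading order. The link with [1] is Volterra's averaging principle: the time average on a persistent attractor is an uninvadable equilibrium. The complexity of equilibria therefore bounds the number of communities that carry attractors. We prove that at low diversity *each dynamical type separately attains this bound* to leading order.

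The mechanism is selection. A community containing a small fraction of the species can be chosen in so many ways that its interaction matrix can display any finite-rank pattern, on top of a random bulk. Low-rank patterns are known to generate low-dimensional dynamics when they are added by hand [16]; here they arise by chance. Two difficulties remain. The bulk must not destroy the attractor over infinite times, although some species feel very large random fields. In addition, every absent species must be unable to invade. The main new tool addresses the first difficulty: after deleting a small fraction of its indices, a Gaussian matrix is bounded, uniformly in the dimension, for a norm that is also submultiplicative under the entrywise product.

Several ingredients are borrowed. We combine a second moment with concentration as in Frieze [18], in a setting close to that of large-average submatrices [17]. We transfer estimates from a planted model as in [19]. The deletion of exceptional indices is in the spirit of [20], and the half-space argument of Section 5 follows Talagrand's treatment of the perceptron [21].

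Section 2 defines the model and states the results. Section 3 describes the communities that carry a prescribed flow, and Section 4 counts them. Sections 5 and 6 treat invasions for $\gamma>0$ and $\gamma\le0$, and Section 7 discusses what remains open. The proofs of the three propositions of Section 3 are in the Appendices.

## 2 The model and its attractors

The abundances $N\in[0,\infty)^S$ obey

$$
\frac{dN_i}{dt}=N_iF_i(N),\qquad F_i(N)=\kappa-N_i-\sum_j\alpha_{ij}N_j,\qquad \alpha_{ij}=\frac\mu S-\frac{\sigma}{\sqrt S}\,g_{ij}.\tag{1}
$$

Here $\kappa>0$, and $g$ is centered Gaussian with $\mathbb E\,g_{ij}g_{kl}=\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk}$ and $|\gamma|<1$. This is the model of [1], with the sign of the random matrix reversed. May's bound on the diversity is $\phi_{\rm May}=[\sigma(1+\gamma)]^{-2}$.

We write $g_i$ for a row of $g$ and $g_J$ for a principal submatrix. Products, exponentials and logarithms of vectors are taken entrywise. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. With

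$$
\Gamma(x)=-x+\frac{\sigma}{\sqrt S}\,gx
$$

we have $F(N)=(\kappa-\frac\mu S\sum_jN_j)\mathbf 1+\Gamma(N)$.

### 2.1 Communities and their properties: feasibility, invasion, time averages

A *community* is a nonempty set $J$ of species. Its *face* is the set of $N$ whose positive entries are exactly those in $J$. An *attractor* is a nonempty compact invariant set that is asymptotically stable in $[0,\infty)^S$. An *internal attractor* of $J$ is a nonempty compact invariant subset of its face that is asymptotically stable within the face.

Almost surely all the matrices $M_J=\mathbb I-\sigma g_J/\sqrt S$ are invertible. We call $J$ *feasible* if the line spanned by $M_J^{-1}\mathbf 1$ contains a unit vector $p_J$ with positive entries. In that case we define $\theta_J$ by

$$
g_Jp_J=\theta_J\mathbf 1+\frac{\sqrt S}{\sigma}\,p_J,\tag{2}
$$

and we call $i\notin J$ an *invader* of $J$ if $g_i\cdot p_J>\theta_J$. Both $p_J$ and $\theta_J$ depend only on $g_J$. Given $g_J$, the variables $g_i\cdot p_J$ with $i\notin J$ are independent standard Gaussians. In particular, ties have probability zero, and we discard them.

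The following lemma is classical in substance [15].

**Lemma 1.** *Let $\Lambda$ be an internal attractor of $J$. Then $J$ is feasible, and every limit of time averages along an orbit in $\Lambda$ is proportional to $p_J$. The set $\Lambda$ is an attractor if and only if $J$ has no invader.*

*Proof.* Let $N^*$ be such a limit. It is positive on $J$, and $F_J(N^*)=0$ because $\log N_J$ is bounded on $\Lambda$. Thus $M_JN^*$ is proportional to $\mathbf 1$, so that $N^*=np_J$ with $n>0$. For $i\notin J$, equation (2) gives

$$
F_i(N^*)=\frac{n\sigma}{\sqrt S}\,(g_i\cdot p_J-\theta_J).
$$

The matrix $A_J=M_J+\frac\mu S\mathbf 1\mathbf 1^T$ is invertible, since a kernel vector would be proportional to $N^*$, whereas $A_JN^*=\kappa\mathbf 1$. Near $\Lambda$ we therefore have

$$
\frac d{dt}\big(\log N_i-\alpha_{iJ}A_J^{-1}\log N_J\big)=F_i(N^*)+O\Big(\sum_{j\notin J}N_j\Big).
$$

The exponential of the bracket is comparable to $N_i$ near $\Lambda$. If there is no invader, the face is locally exponentially attracting, and $\Lambda$ is an attractor by (IM4) in Appendix A. If $i$ is an invader, no orbit with $N_i>0$ stays close to $\Lambda$. ∎

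### 2.2 Counting attractors: the quenched complexity

Fix a closed smooth manifold $\mathcal M$, a smooth vector field $f$ on $\mathcal M$ without zeros, and a $C^1$ neighborhood $\mathcal U$ of $f$. We say that $J$ *realizes* $\mathcal U$ if there are $f'\in\mathcal U$ and a $C^1$ embedding $\iota$ of $\mathcal M$ in the face of $J$ such that

- $\iota(\mathcal M)$ is an internal attractor of $J$;
- on $\iota(\mathcal M)$, the vector field (1) equals $\iota_*f'$ times a positive function.

Let $\mathcal N^{(t)}_S(\phi)$ be the total number of communities with $|J|\le\phi S$ that realize $\mathcal U$. Let $\mathcal N^{(u)}_S(\phi)$ be the number of those that are uninvadable, so that $\iota(\mathcal M)$ is an attractor of the whole ecosystem.

**Theorem 2.** *Fix $\gamma\in(-1,1)$, the triple $(\mathcal M,f,\mathcal U)$ and $\eta>0$. There is $s_0>0$ such that for every $s\in(0,s_0]$ the following holds for all sufficiently large $\sigma$. Put*

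$$
\phi=s^2/\sigma^2,\qquad L=\log(1/\phi),
$$

*and fix $\kappa>0$ and $\mu\ge L/\phi$. Then there are $c,t_0>0$ such that, for all large $S$, with probability at least $1-e^{-cS}$:*

*(i)* $\ \Big|\dfrac1S\log\mathcal N_S^{(t)}(\phi)-\phi L\Big|\le\eta\,\phi L$.

*(ii) If $\gamma>0$, then* $\ \Big|\dfrac1S\log\mathcal N_S^{(u)}(\phi)-\dfrac{\gamma}{1+\gamma}\,\phi L\Big|\le\eta\,\phi L$. *The same estimate holds for the number of all feasible communities with $|J|\le\phi S$ and no invader.*

*(iii) If $\gamma\le0$, no attractor of any type is contained in the face of a community with $|J|\le\phi S$.*

*The lower bounds in (i) and (ii) remain true if one counts only macroscopic realizations. These are the ones for which $|J|\ge(1-\eta)\phi S$ and every orbit on $\iota(\mathcal M)$ satisfies, for all $t$,*

$$
c\le N_i(t)\le c^{-1}\quad(i\in J),\qquad \|N(t+t_0)-N(t)\|_2\ge c\sqrt S.\tag{3}
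$$

All parameters are held fixed as $S\to\infty$. For hyperbolic dynamics the approximation can be removed.

**Corollary 3.** *Let $0<\gamma<1$, and let $\Lambda$ be a hyperbolic attractor, without stationary points, of a smooth flow on a closed manifold. There is $c'>0$ such that for all large $\sigma$, all $\kappa>0$ and all $\mu\ge\sigma^2\log\sigma/c'$, with probability tending to one as $S\to\infty$, the system (1) has at least*

$$
\exp\big(c'S\,\sigma^{-2}\log\sigma\big)
$$

*disjoint attractors that are orbit equivalent to $\Lambda$.*

*Proof.* Let $f_0$ on $\mathcal M_0$ generate the flow. Choose a smooth function $\chi$ equal to one near $\Lambda$ and to zero near the zeros of $f_0$. On $\mathcal M_0\times S^1$, with angle $\psi$, the field $f=(f_0,\,1-\chi-\chi\sin\psi)$ has no zeros, and $\Lambda\times\{0\}$ is a hyperbolic attractor. By structural stability [22], every field in some $C^1$ neighborhood $\mathcal U$ of $f$ has an attractor orbit equivalent to $\Lambda$. Apply Theorem 2(ii) with $\eta=\gamma/4$ and $s=s_0$. ∎

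Examples are limit cycles, suspended Smale solenoids and Anosov flows. The last two have positive topological entropy.

## 3 Getting a prescribed flow: viable communities

We now give a condition on $g_J$ which guarantees that $J$ realizes $\mathcal U$. The community is split into finitely many blocks, whose mean abundances follow the prescribed flow.

### 3.1 A finite system with small amplitude

A $C^1$ vector field $V$ on a bounded open set $O\subset\mathbb R^n$ is a *model* if there are $f'\in\mathcal U$ and a $C^1$ embedding $\iota:\mathcal M\to O$ such that $\iota(\mathcal M)$ is asymptotically stable and $V$ is a positive constant multiple of $\iota_*f'$ on it. It is a *robust model* if it is smooth and without zeros near $\overline O$, and all fields close enough to it in $C^1(O)$ are models.

**Proposition 4.** *For every $\varepsilon>0$ there are $K$ and a $K\times K$ matrix $C$ with $\max_a\sum_b|C_{ab}|\le\varepsilon$ such that*

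$$
\dot y=C(e^y-\mathbf 1)\tag{4}
$$

*is a robust model on an open subset of $(-\varepsilon,\varepsilon)^K$.*

Equation (4) is a Lotka-Volterra system in logarithmic coordinates. Related realization results appear in [13, 14]. We need a version that is attracting and survives arbitrary small perturbations, and we prove it in Appendix B.

### 3.2 Taming the random bulk

The Euclidean norm controls a random matrix, but not the nonlinearity $e^u$. The supremum norm controls the nonlinearity, but in that norm a random matrix with entries of order $k^{-1/2}$ has size $\sqrt k$. We need a norm that does both.

Let $J$ be partitioned into blocks $J_0,\dots,J_K$. A matrix $G$ indexed by $J$ is *$D$-tame* if $\mathbb R^J$ has a norm $|\cdot|$ such that

$$
\|x\|_\infty\le|x|,\qquad |xx'|\le|x|\,|x'|,\qquad |Gx|\le D|x|,\tag{5}
$$

and $|x|=\|x\|_\infty$ whenever $x$ is constant on each block. This is a Borel condition, since it is closed once one also imposes $|\cdot|\le R\|\cdot\|_\infty$ for a given $R$.

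**Proposition 5.** *Let $0<\delta<1/(2K+2)$. There are $D$ and $c_0>0$, depending only on $K$ and $\delta$, with the following property. Let $I$ be a set of $k$ species divided into $K+1$ equal blocks, with $k$ large. With probability at least $1-e^{-c_0k}$ there is $J\subset I$, determined by $g_I$, such that $|J|\ge(1-\delta)k$ and $g_J/\sqrt k$ is $D$-tame.*

Some deletion is necessary, because the largest row sum of $g_I/\sqrt k$ is of order $\sqrt{\log k}$. The proof is in Appendix C.

### 3.3 The pattern and its dynamics

Let $k$ be the largest multiple of $K+1$ not exceeding $\phi S$, and put $\hat s=\sigma\sqrt{k/S}\in[s/2,s]$. Define a matrix $W$ with indices $0,\dots,K$ by

$$
W_{00}=1,\qquad W_{0b}=0,\qquad W_{ab}=\delta_{ab}+C_{ab},\qquad W_{a0}=-\sum_{b\ge1}C_{ab}\qquad(a,b\ge1).
$$

Given $\lambda\in(0,1)$, set $\vartheta=\sqrt{2\lambda(1+\gamma)L}$. The *pattern* of a partitioned set $J$ is the matrix

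$$
m^J_{ij}=\frac1{\sqrt k}\Big(\vartheta+\frac{K+1}{\hat s}\,W_{ab}\Big),\qquad i\in J_a,\ j\in J_b,\tag{6}
$$

extended by zero outside $J\times J$. The term $W$ produces the dynamics. The term $\vartheta$ favors members over outsiders.

A community $J$ is *viable* if $|J|\ge(1-\delta)k$ and it has a partition into blocks of size at most $k/(K+1)$ for which $G_J=(g_J-m^J)/\sqrt k$ is $D$-tame. Viability depends only on $g_J$.

**Proposition 6.** *Let $\varepsilon$ be smaller than an absolute constant, and take $K,C$ from Proposition 4. Let $\delta$ be small enough, take $D$ from Proposition 5, and let $s$ be small enough. If $L$ is large and $\mu\ge L/\phi$, then every viable $J$ realizes $\mathcal U$ and satisfies (3), with constants independent of $S$. Moreover $J$ is feasible, and*

$$
\min_{i\in J}(p_J)_i\ge\frac1{2\sqrt k},\qquad \theta_J\ge\sqrt{1-\delta}\;e^{-4\varepsilon}\,\vartheta-O(1/s).\tag{7}
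$$

The proof is in Appendix D.

## 4 Counting the viable communities

It suffices to prove Theorem 2 with $3\eta$ in place of $\eta$, for small $\eta$. We take

$$
\lambda=\eta\ \text{ for part (i)},\qquad \lambda=\frac{1+\eta}{1+\gamma}\ \text{ with }\eta\le\gamma/10\ \text{ for part (ii)}.
$$

The remaining constants are chosen in the order $\varepsilon$, $(K,C)$, $\delta$, $(D,c_0)$, $s$, $L$, and finally $S\to\infty$. In this section $o(1)$ refers to $L\to\infty$. For part (ii) we take $\varepsilon$ and $\delta$ so small that, for large $L$, (7) gives

$$
\theta_J\ge\sqrt{(2+\eta)L}\quad\text{for every viable }J.\tag{8}
$$

### 4.1 The planted ensemble

A *candidate* is a set $I$ of $k$ species with an ordered partition into $K+1$ equal blocks. There are at least $e^{kL}$ candidates. We call $I$ *good* if it contains a viable community. For part (ii) we also require this community to have at most $2\delta k$ invaders.

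Let $\mathbb P_I$ be the law of $g+m^I$. After decreasing $c_0$, independently of $L$, we have

$$
\mathbb P_I(I\text{ is not good})\le e^{-c_0k}.\tag{9}
$$

Indeed, Proposition 5 provides a viable $J\subset I$ determined by $g_I$, and $|I\setminus J|\le\delta k$. For part (ii), condition on $g_I$. By (8), the species outside $I$ invade $J$ independently, each with probability at most $\phi^{1+\eta/2}$. The probability that at least $\delta k$ of them do so is at most $(eS\phi^{1+\eta/2}/\delta k)^{\delta k}\le e^{-\delta k}$.

### 4.2 From the planted ensemble to typical samples

**Lemma 7.** *With probability at least $1-e^{-cS}$ there are at least $e^{(1-\lambda-\delta)kL}$ good candidates.*

*Proof.* The inverse covariance of $g$ defines the scalar product

$$
(m,m')_*=\frac1{1-\gamma^2}\sum_{i,j}\big(m_{ij}m'_{ij}-\gamma\,m_{ij}m'_{ji}\big).
$$

If $|I\cap I'|=n$, then (6) gives, uniformly in $n$ and in the partitions,

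$$
(m^I,m^{I'})_*=(1+o(1))\,2\lambda L\,n^2/k.\tag{10}
$$

Let $\ell^2=(m^I,m^I)_*$, which does not depend on $I$. Then $X_I=(m^I,g)_*/\ell$ is a standard Gaussian, and $d\mathbb P_I/d\mathbb P=e^{\ell X_I-\ell^2/2}$.

Let $Z$ count the candidates with $X_I\ge\ell$, and put $\lambda'=\lambda+\delta/2<1$. Since $\bar\Phi(\ell)\ge e^{-\ell^2/2}/(4\ell)$, we have $\mathbb EZ\ge e^{(1-\lambda')kL}$.

By (10), the correlation of $X_I$ and $X_{I'}$ is $\varrho=(1+o(1))n^2/k^2$. Bounding the tail of $X_I+X_{I'}$ and using $\varrho/(1+\varrho)\le\sqrt\varrho/2$, we get

$$
\frac{\mathbb P(X_I\ge\ell,\ X_{I'}\ge\ell)}{\bar\Phi(\ell)^2}\le16\ell^2\exp\Big(\frac{\ell^2\varrho}{1+\varrho}\Big)\le16\ell^2e^{\lambda'Ln}.
$$

For two uniformly chosen candidates, $n$ is hypergeometric. Its exponential moments are bounded by the binomial ones, by Hoeffding's comparison. Hence

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le16\ell^2\big(1+\phi e^{\lambda'L}\big)^k\le16\ell^2e^{\eta_0k},\qquad \eta_0=\phi^{1-\lambda'}.
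$$

Let $Y$ be the $\lceil\mathbb EZ/2\rceil$-th largest of the $X_I$. The Paley-Zygmund inequality gives $\mathbb P(Y\ge\ell)\ge e^{-2\eta_0k}$ for large $S$. Since $Y$ is a 1-Lipschitz function of independent standard Gaussians, concentration [23] shows that its median is at least $\ell-2\sqrt{\eta_0k}$. Put $t=3\sqrt{\eta_0k}$. Then, except with probability $e^{-\eta_0k/2}$, at least $\mathbb EZ/2$ candidates have $X_I\ge\ell-t$.

By a change of measure and (9),

$$
\mathbb P(X_I\ge\ell-t,\ I\text{ is not good})\le e^{-\ell^2/2+\ell t-c_0k}.
$$

For large $L$ we have $\ell t\le3k\sqrt{2L\eta_0}\le c_0k/2$. The expected number of such candidates is therefore at most $4\ell e^{-c_0k/2}\,\mathbb EZ$. By Markov's inequality, at least $\mathbb EZ/4$ candidates are good, except with exponentially small probability. ∎

For large $L$, a given set of at least $(1-\delta)k$ species lies in at most

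$$
(K+1)^k\sum_{j\le\delta k}\binom Sj\le e^{3\delta kL}
$$

candidates. With probability $1-e^{-cS}$ there are thus at least

$$
e^{(1-\lambda-4\delta)kL}\tag{11}
$$

distinct viable communities. For part (ii), each of them has at most $2\delta k$ invaders.

With $\lambda=\eta$, Proposition 6 now gives the lower bound in Theorem 2(i). The upper bound holds because there are at most $e^{\phi S(L+1)}$ sets of size at most $\phi S$.

## 5 The case $\gamma>0$: the resulting complexity

### 5.1 Excluding the last invaders

The communities in (11) may still have a number of invaders proportional to $S$. We cannot add these species, because that could destroy tameness. Instead we use the fact that there are very many communities to choose from.

**Lemma 8.** *For $\zeta\in(0,1)$ there is $c_1\in(0,1]$ such that the following holds for $\delta<c_1\zeta/40$ and large $L$ and $S$. Let $\mathcal F$ be a fixed family of at least $e^{\zeta kL}$ sets of species. Suppose each $J\in\mathcal F$ carries a fixed unit vector $p_J$, supported on $J$, with entries at least $1/(2\sqrt k)$ there. Let $z_1,\dots,z_q$ be independent standard Gaussian vectors, with $q\le2\delta k$. Then, with probability at least $1-e^{-4\delta kL}$, at least $|\mathcal F|e^{-10\delta kL/c_1}$ sets satisfy $z_i\cdot p_J<0$ for all $i$.*

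*Proof.* Consider first one vector $z$ and a subfamily $\mathcal F'$ with $|\mathcal F'|\ge e^{3\zeta kL/4}$. Call two sets *distant* if their symmetric difference has more than $\zeta k/4$ elements. Distant sets satisfy $\|p_J-p_{J'}\|_2^2\ge\zeta/16$. For large $L$, at most $e^{\zeta kL/3}$ sets fail to be distant from a given one.

Let $2\le n\le e^{\zeta kL/3}$. We can greedily extract disjoint groups of $n$ pairwise distant sets until at least half of $\mathcal F'$ is used. By Sudakov's inequality [23], the minimum of $z\cdot p_J$ over a group has expectation at most $-c\sqrt{\zeta\log n}$, with $c$ absolute. By concentration, this minimum is negative except with probability $n^{-c_1}$, where $c_1=c_1(\zeta)$.

By Markov's inequality, at least half of the groups contain a set with $z\cdot p_J<0$, except with probability $2n^{-c_1}$. A fraction at least $1/(4n)$ of $\mathcal F'$ then survives. Let $\Delta$ be minus the logarithm of the surviving fraction, and let $U=\zeta kL/4$. We have shown that

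$$
\mathbb E\exp\big(\tfrac{c_1}2\min(\Delta,U)\big)\le C_1(\zeta).
$$

Now expose the vectors one at a time, stopping if the accumulated loss reaches $U$. Before stopping, the surviving family is large enough for this estimate to apply conditionally. The sum of the truncated losses therefore exceeds $10\delta kL/c_1$ with probability at most $C_1^{2\delta k}e^{-5\delta kL}\le e^{-4\delta kL}$. Since $10\delta kL/c_1<U$, on the complementary event there is neither truncation nor stopping. ∎

For each set $T$ of at most $2\delta k$ species, let $\mathcal F_T$ be the family of viable communities that are disjoint from $T$ and have no invader outside $T$. There are at most $e^{3\delta kL}$ such sets $T$. By (11), with probability $1-e^{-cS}$ one of them satisfies

$$
|\mathcal F_T|\ge e^{(1-\lambda-7\delta)kL}\ge e^{\gamma kL/4}.
$$

For fixed $T$, the family $\mathcal F_T$ and its vectors $p_J$ depend only on $g_{T^c}$. The rows $(g_{ij})_{j\notin T}$ with $i\in T$ are independent standard Gaussian vectors, and they are independent of $g_{T^c}$. We apply Lemma 8 conditionally, with $\zeta=\gamma/4$. A union bound shows that, except with probability $e^{-\delta kL}$, its conclusion holds for *every* $T$ with $|\mathcal F_T|\ge e^{\gamma kL/4}$.

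The surviving communities have no invader at all, because $\theta_J>0$. Their number is at least

$$
\exp\Big[\Big(\frac{\gamma-\eta}{1+\gamma}-7\delta-\frac{10\delta}{c_1}\Big)kL\Big].
$$

For small $\delta$, Proposition 6 and Lemma 1 give the lower bound in Theorem 2(ii).

### 5.2 The matching annealed bound

By Lemma 1, it is enough to bound the number of feasible communities without invaders. Its expectation is

$$
\sum_{1\le n\le\phi S}\binom Sn\,\mathbb E\big[\Phi(\theta_J)^{S-n};\ J\text{ feasible}\big],\qquad J=\{1,\dots,n\}.\tag{12}
$$

Put $\theta_0=\sqrt{2(1-\eta)L}$. For large $L$, the event $\theta_J\le\theta_0$ contributes at most $\exp[\phi S(L+1)-S\phi^{1-\eta/2}]\le1$.

Suppose instead that $\theta_J>\theta_0$. Summing the entries of (2) and using $p_J>0$ gives $\|g_J^T\mathbf 1\|_2\ge\theta_0n$. The vector $g_J^T\mathbf 1/\sqrt n$ has covariance $\mathbb I+\gamma\mathbf 1\mathbf 1^T/n\le(1+\gamma)\mathbb I$. By the chi-square tail bound, this event has probability at most $\exp[-n(1-2\eta)L/(1+\gamma)]$.

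Since $\binom Sn\le e^{nL+\phi S}$, the sum (12) is at most

$$
1+S\exp\Big[\phi S\Big(1+\frac{\gamma+2\eta}{1+\gamma}\,L\Big)\Big].
$$

Markov's inequality completes the proof of Theorem 2(ii).

## 6 Additional results for $\gamma\le0$

To prove Theorem 2(iii), we show that (12) is exponentially small when $\gamma\le0$. For $\gamma=0$ this agrees with the annealed calculation of [1]. The event $\theta_J\le1$ contributes at most $e^{\phi S(L+1)}\Phi(1)^{S/2}$, which is exponentially small for large $L$.

Let $b=\sqrt S/\sigma$. For $s\le1$ we have $b\ge\sqrt n$. We apply the Kac-Rice formula [24] to the field

$$
(p,\theta)\mapsto(g_J-b)p-\theta\mathbf 1,
$$

where $p$ ranges over the positive part of the unit sphere and $\theta>1$. Its zeros are nondegenerate whenever $M_J$ is invertible. Below, $C_2$ and $C_3$ are absolute constants.

*The density.* The vector $g_Jp$ has covariance $\mathbb I+\gamma pp^T\le\mathbb I$. Its density at $\theta\mathbf 1+bp$ is therefore at most

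$$
(1+\gamma)^{-1/2}\exp\big(-n\theta^2/2-\theta b\|p\|_1-b^2/2\big).
$$

*The determinant.* Choose an orthonormal basis of $p^\perp$ in which at most one vector is not orthogonal to $\mathbf 1$. The columns of the Jacobian are $-\mathbf 1$ and the vectors $(g_J-b)e$, with $e$ in this basis. Conditionally on a zero, $g_Je$ has mean $\gamma\theta(e\cdot\mathbf 1)p$ and covariance at most $\mathbb I$. The inequalities of Hadamard and Hölder bound the conditional expectation of the absolute determinant by $(1+\theta)(C_2b)^n$.

*The volume.* Comparison with the integral over the positive orthant gives $\int e^{-\theta b\|p\|_1}dp\le n(\theta b)^{-n}$.

For $\theta>1$, the quantity $e^{-\theta^2/2}/\theta$ is at most a constant times $\bar\Phi(\theta)$. On the feasible event, the density of $\theta_J$ at $\theta>1$ is thus at most

$$
(1+\gamma)^{-1/2}\,C_3^{\,n}\,e^{-b^2/2}\,(1+\theta)\,\bar\Phi(\theta)^n.
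$$

Moreover $\binom Sn\bar\Phi^n\Phi^{S-n}\le S\bar\Phi$ for $n\ge1$. The remaining part of (12) is therefore at most a constant times

$$
S^2\exp\Big[\frac S{\sigma^2}\Big(s^2\log C_3-\frac12\Big)\Big].
$$

This is exponentially small for small $s$. Lemma 1 gives (iii), and the proof of Theorem 2 is complete. ∎

## 7 Conclusions

At large variability and low diversity, the quenched complexity of uninvadable equilibria is also, to leading order, the complexity of limit cycles and of each type of hyperbolic strange attractor. The part of the complexity curve below May's bound therefore describes much more than stable fixed points. May's criterion concerns the bulk of the spectrum, whereas the motion found here is carried by finitely many collective directions.

The range $0<\gamma<1$ is exact in this regime. For $-1<\gamma\le0$ the flows are present but invadable. For $\gamma=1$ the potential is a strict Lyapunov function, which excludes them. As a by-product, uninvadable equilibria below May's bound exist for every $\gamma\in(0,1)$ once $\sigma$ and $\mu$ are large. The positive thresholds obtained by numerical extrapolation, $0.373$ in [1] and $0.549$ in [3], therefore do not describe the limit $\sigma\to\infty$.

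The result has three limitations. First, the required variability depends on the flow and is very large, since the proof needs $\log\sigma$ to be large. Second, we treat only a small fraction of May's bound, and only the leading order of the complexity. We expect the same formula up to $\phi_{\rm May}$, but have not proved it. Third, the basins of attraction are open, but we have not estimated their size. Whether a generic initial condition reaches one of these attractors remains open.

## Appendix A. Invariant manifolds: a reminder

We use four standard results.

**(IM1)** [25, 26] Suppose a closed invariant manifold of a smooth flow is normally contracted, at a rate exceeding every rate of tangential contraction. Then every $C^1$-close vector field has a $C^1$-close invariant manifold, which is asymptotically stable.

**(IM2)** [26] Consider $\dot y=\mathcal A(y,v)$, $\dot v=r\,\mathcal B(y,v)$, with $\mathcal A,\mathcal B$ smooth. Suppose that, near a compact set of values of $y$, there is a smooth $H_0$ with $\mathcal B(y,H_0(y))=0$, and that all eigenvalues of $\partial_v\mathcal B$ on this graph have negative real part. For large $r$ there is a locally invariant, exponentially attracting graph, which tends to that of $H_0$ in $C^1$ as $r\to\infty$. For fixed large $r$, it persists and moves little in $C^1$ under $C^1$-small perturbations.

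**(IM3)** [27] Consider $\dot y=\mathcal A(y,v)$, $\dot v=-v+\mathcal B(y,v)$ on a product of finite-dimensional normed spaces. Suppose $\mathcal A$ and $\mathcal B$ are smooth, compactly supported and $\frac1{10}$-Lipschitz for the maximum of the two norms. Then there is an invariant, exponentially attracting graph $v=H(y)$, where $H$ is bounded, $C^1$ and 1-Lipschitz. No condition involves the dimension.

**(IM4)** [28] A compact invariant set that is asymptotically stable within a locally invariant, locally exponentially attracting manifold is asymptotically stable.

Together, (IM2) and (IM4) give a *lifting rule*: if $\mathcal A(y,H_0(y))$ is a robust model, then for large $r$ the full system in (IM2) is a robust model, on an arbitrarily small neighborhood of the graph of $H_0$.

## Appendix B. The finite system: details

We prove Proposition 4.

**Step 1: the flow as a perturbed fast rotation.** Choose finitely many pairs of smooth real functions $(\chi_j,t_j)$, with $t_j$ defined near the support of $\chi_j$, such that

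- the derivative $ft_j$ of $t_j$ along $f$ equals one;
- at each point, the differentials $dt_j$ with $\chi_j\ne0$ span the cotangent space;
- $(\chi_j^2)_j$ is an embedding of $\mathcal M$.

To obtain them, cover $\mathcal M$ by flow boxes with coordinates $(t,z_1,z_2,\dots)$, and use the functions $t,\ t+z_1,\ t+z_2,\dots$ in each box. Pair them with the functions $\chi\sqrt{E_l}$, where the $\chi^2$ form a subordinate partition of unity and $(E_l)_l$ is an embedding with positive components.

For $\omega>0$, define maps into $\mathbb C^n$ by

$$
\Xi=(\chi_je^{i\omega t_j})_j,\qquad \Psi=\frac{f\Xi}{i\omega}=\Big(\big(\chi_j+\tfrac{f\chi_j}{i\omega}\big)e^{i\omega t_j}\Big)_j.
$$

For large $\omega$ both are embeddings, as one sees from the squared moduli of their components. For a unit tangent vector $w$ we have $\|d\Xi(w)\|\ge c\omega$, while $\|d(\Psi-\Xi)(w)\|=O(1)$.

Let $\pi(\xi)\in\mathcal M$ parametrize the point of $\Xi(\mathcal M)$ nearest to $\xi$, and set

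$$
Y(\xi)=\Psi(\pi\xi)+\big(1+\tfrac i4\big)\big(\xi-\Xi(\pi\xi)\big).
$$

The equation $\dot\xi=i\omega Y(\xi)$ leaves $\Xi(\mathcal M)$ invariant and induces $f$ on it. Its linearization multiplies normal vectors by $i\omega-\omega/4$. Since the tangent bundle is invariant, the distance of a linearized solution from the tangent space decays at rate $\omega/4$. The tangential rates are those of $f$, and do not depend on $\omega$. By (IM1), this equation is a robust model for large $\omega$.

On $\Xi(\mathcal M)$ we have $\|DY-\mathbb I\|\le\frac12$, and $Y$ is injective there. On a small neighborhood, $Y$ therefore has a smooth inverse $P$, and the eigenvalues of $DP$ have positive real part.

**Step 2: isolating the nonlinearity.** By the lifting rule, for large $r_1$ the system

$$
\dot\xi=i\omega x,\qquad \dot x=r_1\big(\xi-P(x)\big)
$$

is a robust model. We now identify $\mathbb C^n$ with $\mathbb R^{2n}$. The system remains a robust model if $P$ is replaced by a good enough $C^1$ approximation of the form

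$$
b_0+\sum_jb_j\log(1+w_j\cdot x),\qquad |w_j\cdot x|\le\varepsilon/4\ \text{ on the domain}.
$$

Such approximations exist. Differentiating $\log(1+t\,w\cdot x)$ at $t=0$ shows that the closed span of these functions contains all powers $(w\cdot x)^m$, and hence all polynomials.

**Step 3: logarithms from fast species.** By the lifting rule again, for large $r_2$ the system

$$
\dot\xi=i\omega x,\qquad \dot x=r_1\Big(\xi-b_0-\sum_jb_jv_j\Big),\qquad \dot v_j=r_2\big(1+w_j\cdot x-e^{v_j}\big)
$$

is a robust model on a domain where $|v_j|<\varepsilon$. In terms of $z=\xi-b_0-\sum_jb_jv_j$ it reads

$$
\dot x=r_1z,\qquad \dot v_j=r_2\big(w_j\cdot x-(e^{v_j}-1)\big),\qquad \dot z=i\omega x-\sum_jb_j\dot v_j.
$$

The right-hand sides are linear in $(x,z,e^v-\mathbf 1)$. In them, replace $x$ and $z$ by $(e^{\beta x}-\mathbf 1)/\beta$ and $(e^{\beta z}-\mathbf 1)/\beta$. For small $\beta>0$ this is a $C^1$-small change. The variable $y=(\beta x,\beta z,v)$ then lies in $(-\varepsilon,\varepsilon)^K$ and satisfies an equation of the form (4). Finally, rescaling time makes $C$ as small as required. ∎

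## Appendix C. Tame submatrices: details

We prove Proposition 5. Put $G=g_I/\sqrt k$. We can write $g_I=\beta_1X+\beta_2X^T$, where $X$ has independent standard entries and $\beta_1^2+\beta_2^2=1$. Hence $\|G\|_{\rm op}\le3$, except with probability exponentially small in $k$.

### C.1 A fixed point that generates the norm

Let $\mathcal H$ be a separable infinite-dimensional real Hilbert space. Fix an isometric identification

$$
\mathcal H\cong\mathbb R^{K+1}\oplus(\mathcal H\otimes\mathcal H)\oplus\mathcal H.
$$

Let $R$ be the projection onto the unit ball of $\mathcal H$, let $a(i)$ be the block of $i$, and let $D_0\ge3$. For $J\subset I$ with $\|G_J\|_{\rm op}\le3$, consider the equations

$$
h_i=\frac14\Big(e_{a(i)},\ h_i\otimes h_i,\ R\Big(\frac1{D_0}\sum_{j\in J}G_{ij}h_j\Big)\Big),\qquad i\in J.\tag{C1}
$$

The right-hand side preserves the set where all $\|h_i\|\le\frac12$. On that set its squared Lipschitz constant in $\ell^2(J;\mathcal H)$ is at most $\frac18$. There is thus a unique solution $h^J$ in this set, and it depends only on $G_J$. We extend it by zero outside $J$, and we put $h^J=0$ if $\|G_J\|_{\rm op}>3$.

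Suppose $\|G\|_{\rm op}\le3$ and $J'\subset J$. Put $\Delta^2=\sum_{i\in J'}\|h_i^J-h_i^{J'}\|^2$. Equation (C1) gives $16\Delta^2\le2\Delta^2+|J\setminus J'|/4$. Adding the indices in $J\setminus J'$, we obtain

$$
\|h^J-h^{J'}\|_{\ell^2}^2\le|J\setminus J'|.\tag{C2}
$$

Call $i\in J$ *exceptional in $J$* if $\|G_i\cdot h^J\|>D_0$.

Suppose that $J$ has no exceptional index, so that $R$ acts as the identity in (C1). Define

$$
\|x\|_\circ=\inf\big\{\|z\|+\|x'\|_2:\ z\in\mathcal H,\ \ x_i=\langle h_i^J,z\rangle+x_i'\ \text{ for all }i\in J\big\}.
$$

This norm dominates $\|x\|_\infty$. The three components of (C1) give, respectively,

$$
\|\mathbf 1_{J_a}\|_\circ\le4,\qquad \|xx'\|_\circ\le4\|x\|_\circ\|x'\|_\circ,\qquad \|G_Jx\|_\circ\le4D_0\|x\|_\circ.
$$

Now set

$$
|x|=\max_a\ \sup\big\{\|xx'\|_\circ:\ x'\text{ supported on }J_a,\ \|x'\|_\circ\le1\big\}.
$$

This norm is submultiplicative. It dominates $\|x\|_\infty$, with equality for vectors that are constant on blocks. Also $|x|\le4\|x\|_\circ$ and $\|x\|_\circ\le4(K+1)|x|$. Thus $G_J$ is $D$-tame with $D=64(K+1)D_0$.

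### C.2 The deletion process stops

Start from $I$ and repeatedly delete the smallest exceptional index, recomputing $h$ after each deletion. Let $n=2^m\in(\delta k/2,\delta k]$. We show that for large $D_0$ the process stops before $n$ deletions, except with exponentially small probability. A union bound over all orders of deletion would be too costly, so we reveal the order one dyadic scale at a time.

For any sequence of distinct indices $i_1,\dots,i_n$, put $I_l=I\setminus\{i_1,\dots,i_l\}$. For $0\le r\le m$, let $l(r)$ be the smallest multiple of $n2^{-r}$ that is at least $l$. Define

$$
d_{l,0}=h^{I_n},\qquad d_{l,r}=h^{I_{l(r)}}-h^{I_{l(r-1)}}\quad(r\ge1).
$$

Then $h^{I_l}=\sum_rd_{l,r}$. When $\|G\|_{\rm op}\le3$, (C2) gives $\|d_{l,r}\|_{\ell^2}^2\le k2^{-r}$. In the probability estimate below, we replace $d_{l,r}$ by zero whenever this bound fails.

Fix the sequence and $r$. The vector $d_{l,r}$ is supported on $I_l$ and is determined by $G_{I_l}$. The row $(g_{i_lj})_{j\in I_l}$ is standard Gaussian and independent of $G_{I_l}$. Conditionally on $G_{I_l}$, the vector $2^{r/2}G_{i_l}\cdot d_{l,r}$ is therefore a centered Gaussian in $\mathcal H$ with total variance at most one. By Jensen's inequality,

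$$
\mathbb E\Big[\exp\big(\tfrac14\,2^r\|G_{i_l}\cdot d_{l,r}\|^2\big)\ \Big|\ G_{I_l}\Big]\le\sqrt2.
$$

Let $Q_r=\sum_l\|G_{i_l}\cdot d_{l,r}\|^2$. Restoring the species in the order $i_n,\dots,i_1$ gives

$$
\mathbb P\big(Q_r>4n\,2^{-r}u\big)\le2^{n/2}e^{-nu}.
$$

The sum $Q_r$ depends on the sequence only through its ordered partition into $2^r$ consecutive groups. There are at most $(ek/n)^n2^{rn}$ such partitions. Take $u=u_r=\log(ek/n)+r+2$. The union bound at level $r$ is then at most $e^{-n-nr/4}$. Except with probability $2e^{-n}$, all sequences therefore satisfy $Q_r\le4n2^{-r}u_r$ for all $r$. If also $\|G\|_{\rm op}\le3$, Minkowski's inequality gives

$$
\Big(\sum_l\|G_{i_l}\cdot h^{I_l}\|^2\Big)^{1/2}\le\sum_r\sqrt{Q_r}\le C_4\sqrt{n\log(2e/\delta)},\tag{C3}
$$

with $C_4$ absolute.

Suppose now that the process makes $n$ deletions. Each $i_l$ is exceptional in $I_{l-1}$. By (C2) and $\|G\|_{\rm op}\le3$, it follows that $\|G_{i_l}\cdot h^{I_l}\|>D_0-3$ for every $l$. This contradicts (C3) if $D_0=3+C_4\sqrt{\log(2e/\delta)}$. ∎

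## Appendix D. The dynamics of a viable community: details

We prove Proposition 6. Let $|\cdot|$ be the norm (5) for $G_J=(g_J-m^J)/\sqrt k$. Write $\langle x\rangle_a$ for the average of $x$ over $J_a$, and let $\Pi$ subtract the block averages. Then $|\Pi x|\le2|x|$. Put

$$
\rho_a=(K+1)|J_a|/k,\qquad \varepsilon_1=(K+1)\delta+sD.
$$

Thus $|\rho_a-1|\le\varepsilon_1$. Choosing $\delta$ and then $s$ makes $\varepsilon_1$ as small as we wish, and we assume $\varepsilon_1\le\varepsilon^2$. In this appendix the constants in $O(\cdot)$ are absolute.

By (6), for $x\in\mathbb R^J$ and $i\in J_a$,

$$
\Gamma_i(x)=-x_i+\frac{\hat s\vartheta}k\sum_jx_j+\sum_bW_{ab}\rho_b\langle x\rangle_b+\hat s\,(G_Jx)_i.\tag{D1}
$$

### D.1 Relative abundances

On the face of $J$, write $N=\nu e^u$ with $u=y+v$. Here $\log\nu=\langle\log N\rangle_0$ and $v=\Pi\log N$, while $y$ is constant on blocks and $y_0=0$. Change time by $d\tau=\nu\,dt$. As in the classical passage to replicator equations [15], the relative abundances decouple from $\nu$:

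$$
\frac{dy}{d\tau}=\mathcal A(y,v),\qquad \frac{dv}{d\tau}=-v+\mathcal B(y,v),\qquad \frac{d\nu}{d\tau}=\kappa-q(u)\,\nu.
$$

Using (D1) and the definition of $W$, we find

$$
\begin{aligned}
\mathcal A_a&=\sum_{b\ge1}C_{ab}\big(\langle e^u\rangle_b-\langle e^u\rangle_0\big)+\mathcal R_a(e^u),\\
\mathcal B&=-\Pi\big[(e^y-\mathbf 1)(e^v-\mathbf 1)+e^v-\mathbf 1-v\big]+\hat s\,\Pi G_Je^u,\\
q&=\frac\mu S\sum_je^{u_j}-\langle\Gamma(e^u)\rangle_0,
\end{aligned}
$$

where each $\mathcal R_a$ is a linear form of norm $O(\varepsilon_1)$.

The norm $|\cdot|$ is submultiplicative. For $|y|,|v|\le2\varepsilon$, the maps $\mathcal A$ and $\mathcal B$ are therefore $O(\varepsilon^2)$, and their derivatives are $O(\varepsilon)$. Multiply them by a smooth cutoff that is supported in this region, equals one for $|y|,|v|\le\varepsilon$, and has Lipschitz constant $O(1/\varepsilon)$. For $\varepsilon$ below an absolute constant, (IM3) applies and gives a graph $v=H(y)$.

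Since $\mathcal B(y,0)=O(\varepsilon_1)$, variation of constants gives $\sup|H|\le O(\varepsilon_1)+\frac1{10}\sup|H|$. Hence $|H|=O(\varepsilon_1)$, and the cutoff is inactive near the graph over $|y|<\varepsilon$.

The block averages of $H$ vanish. The derivative of $\langle e^H\rangle_b$ therefore equals $\langle(e^H-\mathbf 1)\,dH\rangle_b$, which is $O(\varepsilon_1)$. It follows that

$$
\mathcal A(y,H(y))=C(e^y-\mathbf 1)+O(\varepsilon_1)\quad\text{in }C^1\big((-\varepsilon,\varepsilon)^K\big).
$$

For small $\varepsilon_1$, Proposition 4 shows that this field is a model. By (IM4), the $(y,v)$ system has an asymptotically stable embedded copy of $\mathcal M$, which carries a constant multiple of some $f'\in\mathcal U$. On this copy $|u|\le2\varepsilon$.

### D.2 The overall abundance

Near this copy, (D1) and $\mu\phi\ge L$ give

$$
2\le\tfrac12\mu\phi-O(\sqrt L)\le q\le2\mu\phi+O(\sqrt L)
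$$

for large $L$. The linear equation for $\nu$ is thus uniformly contracting. Along an orbit on the copy, its unique bounded solution is

$$
\nu(0)=\kappa\int_0^\infty\exp\Big(-\int_0^\tau q\big(u(-\tau')\big)\,d\tau'\Big)d\tau.
$$

This is a $C^1$ function of the point on the copy, because derivatives of the reduced flow grow at most like $e^{|\tau|/10}$. It is bounded above and below independently of $S$. Its graph is asymptotically stable in the face, so $J$ realizes $\mathcal U$ and the first bound in (3) holds.

The reduced field is $\frac1{10}$-Lipschitz. Its norm on the copy is at least some $c_2>0$ independent of $S$, since a robust model has no zeros. Over any interval of length $\Delta\tau\le1$, the variable $y$ therefore moves by at least $c_2\Delta\tau/2$. Each $y_a$ is a difference of two block averages of $\log N$, and the blocks have size proportional to $S$. This gives the second bound in (3), with $t_0=2/\kappa$.

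### D.3 The invasion threshold

By Lemma 1, $J$ is feasible, and $p_J$ is proportional to a vector $x$ in the closed convex hull of the vectors $e^u$ on the copy. Thus $e^{-2\varepsilon}\le x_i\le e^{2\varepsilon}$ and $|x|\le e^{2\varepsilon}$. This gives the first bound in (7).

By (2), on $J$ we have $\Gamma(x)=\hat s\,\theta_J\|x\|_2\,\mathbf 1/\sqrt k$. Averaging (D1) over $J_0$ yields

$$
\theta_J=\frac{\sqrt k}{\hat s\|x\|_2}\Big(\frac{\hat s\vartheta}k\sum_jx_j+O(\varepsilon_1)\Big)\ge\sqrt{1-\delta}\;e^{-4\varepsilon}\,\vartheta-O(1/s).\qquad∎
$$

## References

[1] V. Ros, F. Roy, G. Biroli and G. Bunin, Quenched complexity of equilibria for asymmetric Generalized Lotka-Volterra equations, *J. Phys. A* 56 (2023); arXiv:2304.05284.

[2] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, Generalized Lotka-Volterra equations with random, non-reciprocal interactions: the typical number of equilibria, *Phys. Rev. Lett.* 130 (2023); arXiv:2212.01837.

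[3] T. Louis-Sarrola and V. Ros, Fragile vs robust Multiple Equilibria phases in generalized Lotka-Volterra model with non-reciprocal interactions, arXiv:2602.10856.

[4] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.

[5] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index, *PNAS* 118 (2021).

[6] J. Touboul, On the number of equilibria of random recurrent neural networks, arXiv:2612.43803.

[7] R. M. May, Will a large complex system be stable?, *Nature* 238 (1972).

[8] G. Bunin, Ecological communities with Lotka-Volterra dynamics, *Phys. Rev. E* 95 (2017).

[9] M. Clenet, F. Massol and J. Najim, Equilibrium and surviving species in a large Lotka-Volterra system of differential equations, arXiv:2205.00735.

[10] F. Roy, G. Biroli, G. Bunin and C. Cammarota, Numerical implementation of dynamical mean field theory for disordered systems, *J. Phys. A* 52 (2019).

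[11] R. Delabays and P. Jacquod, Route to chaos in multi-species ecosystems, arXiv:2503.16999.

[12] S. Smale, On the differential equations of species in competition, *J. Math. Biol.* 3 (1976).

[13] V. Kozlov and S. Vakulenko, On chaos in Lotka-Volterra systems: an analytical approach, *Nonlinearity* 26 (2013).

[14] G. P. Andrade, R. Frongillo and G. Piliouras, Learning in matrix games can be arbitrarily complex, *COLT* (2021).

[15] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press (1998).

[16] F. Mastrogiuseppe and S. Ostojic, Linking connectivity, dynamics, and computations in low-rank recurrent neural networks, *Neuron* 99 (2018).

[17] S. Bhamidi, P. S. Dey and A. B. Nobel, Energy landscape for large average submatrix detection problems in Gaussian random matrices, *Probab. Theory Relat. Fields* 168 (2017).

[18] A. M. Frieze, On the independence number of random graphs, *Discrete Math.* 81 (1990).

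[19] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, *FOCS* (2008).

[20] U. Feige and E. Ofek, Spectral techniques applied to sparse random graphs, *Random Struct. Algorithms* 27 (2005).

[21] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II, Springer (2011).

[22] T. Fisher and B. Hasselblatt, *Hyperbolic Flows*, EMS (2019).

[23] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[24] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009).

[25] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Springer (1977).

[26] N. Fenichel, Persistence and smoothness of invariant manifolds for flows, *Indiana Univ. Math. J.* 21 (1971); Geometric singular perturbation theory for ordinary differential equations, *J. Differential Equations* 31 (1979).

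[27] S.-N. Chow and K. Lu, Invariant manifolds for flows in Banach spaces, *J. Differential Equations* 74 (1988).

[28] P. Seibert and J. S. Florio, On the reduction to a subspace of stability properties of systems in metric spaces, *Ann. Mat. Pura Appl.* 169 (1995).
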